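# An Eyring–Kramers Law for the Apogee to Apogee Path Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Apogee to Apogee Path Sampler (AAPS) cuts a Hamiltonian trajectory at the local maxima of the potential, and every trajectory from one mode to another contains such a maximum. We ask what this does to the rate of movement between modes. For exact dynamics on a double-well target $\pi\propto e^{-\beta U}$ in dimension $d\ge2$, we find the spectral gap as $\beta\to\infty$, including the constant. Provided the path may cross at least one apogee, the usual Eyring–Kramers rate is multiplied by a factor that diverges, while the mean integration time stays bounded. Per unit of integration time, AAPS is therefore faster by an unbounded factor than Hamiltonian Monte Carlo with any fixed or independently randomised path length. The factor has order $\log\beta$ when the next point is drawn uniformly from the path, but only $\log\log\beta$ under the recommended squared-distance weights. Drawing from the opposite half of the path is asymptotically optimal among all weighting schemes.

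## 1 Introduction

Hamiltonian Monte Carlo (HMC; Duane et al., 1987; Neal, 2011) explores a single mode efficiently, but moves between well-separated modes only rarely. Longer trajectories do not cure this. A stationary trajectory crosses any given surface at a fixed rate, so the number of transitions per unit of integration time is at most the flux through a surface that separates the modes. This is the *transition-state bound* of Wigner (1938). Mangoubi et al. (2018) derive the corresponding conductance bound for HMC, and find the exponential order of its spectral gap on a Gaussian mixture. Their results do not cover the no U-turn sampler (Hoffman and Gelman, 2014), whose integration time depends on the trajectory, although they expect similar bounds to hold.

The Apogee to Apogee Path Sampler (AAPS) of Sherlock et al. (2023) also lets the trajectory decide the integration time. An *apogee* is a local maximum of the potential along the trajectory, and a *segment* is the stretch between consecutive apogees. The next point is drawn from a run of $K+1$ segments. This rule seems ill suited to multimodal targets, since it places a cut on top of every barrier. Sherlock et al. (2023) note that with $K=0$ the sampler cannot cross a barrier in one dimension, illustrate that it can in two, and report simulations on bimodal targets. They do not give a rate.

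We show that the rule helps. A trajectory that just clears a saddle point approaches it and leaves it slowly, and has apogees only very close to the top. For a target $\propto e^{-\beta U}$, the ascent and the descent are single segments whose duration has order $\log\beta$, whereas a typical segment has duration of order one. AAPS thus spends extra time on exactly those rare trajectories that change mode. Theorem 1 gives the resulting spectral gap for all six weighting schemes of Sherlock et al. (2023), and Corollary 1 shows that AAPS exceeds the transition-state bound by an unbounded factor.

Sharp asymptotics of this type, known as Eyring–Kramers laws, are available for overdamped and kinetic Langevin diffusions (Bovier et al., 2005; Hérau et al., 2011) and for a class of linear Boltzmann equations (Normand, 2023). None of these has a logarithmic factor. Barrier crossing can also be accelerated deliberately, through a change of time designed by the user (Voter, 1997; Bertazzi and Vasdekis, 2025); the effect here is related, but arises without any such input. Among samplers that tune their own path length, Bou-Rabee et al. (2024) place AAPS within a general reversible family, and Durmus et al. (2023) prove ergodicity of the no U-turn sampler. Mixing bounds for the latter concern Gaussian or strongly log-concave targets (Bou-Rabee and Oberdörster, 2024; Gruffaz et al., 2026; Balasubramanian, 2026). We know of no earlier sharp rate for such a sampler on a multimodal target.

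Section 2 defines AAPS with exact dynamics, Section 3 states the results and Section 4 discusses their scope. Proofs are in the appendices.

## 2 Hamiltonian dynamics and AAPS

### 2.1 Apogees and windows

Let $\pi(x)\propto e^{-\beta U(x)}$ on $\mathbb R^d$, with $d\ge2$ and $\beta\ge1$. We use the identity mass matrix and rescale time by $\sqrt\beta$, which does not alter the AAPS kernel. The state $z=(x,p)$ then evolves according to
$$\dot x=p,\qquad \dot p=-\nabla U(x).$$
The extended target is $\tilde\pi(z)=e^{-\beta H(z)}/\mathcal Z$, where $H=U+|p|^2/2$.

An apogee is a time at which
$$D:=p\cdot\nabla U(x)=\mathrm dU/\mathrm dt$$
changes from positive to negative. A *window* is a time interval made up of $K+1$ consecutive segments. It has $K$ apogees in its interior, and each segment belongs to $K+1$ windows.

### 2.2 The algorithm and its weighting schemes

From the current position $x_0$, one iteration is as follows.

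1. Draw $p_0\sim\mathsf N(0,\beta^{-1}I_d)$, and let $(z_t)_{t\in\mathbb R}$ be the trajectory through $(x_0,p_0)$.
2. Choose $W$ uniformly from the $K+1$ windows that contain time $0$.
3. Move to $x_t$, where $t$ has the sub-probability density $j_W(0,t)$ on $W$. With the remaining probability, stay at $x_0$.

Because $\tilde\pi$ is constant along the trajectory, a weight function $w$ and its accept–reject step give
$$j_W(s,t)=\frac{w(z_s,z_t)}{S(s)}\wedge\frac{w(z_t,z_s)}{S(t)},\qquad S(s)=\int_Ww(z_s,z_{t})\,\mathrm dt.$$
The six schemes of Sherlock et al. (2023) reduce to three types.

* **Uniform** (Scheme 1): $j_W=1/|W|$.
* **Power** (Schemes 2–5): $w(z,z')=|x-x'|^q$ with $q>0$. Schemes 2 and 3 have $q=2$, and Schemes 4 and 5 have $q=1$. Scheme 3 is the recommended one.
* **Opposite half** (Scheme 6): $j_W(s,t)=2/|W|$ if $s$ and $t$ lie in different halves of $W$, and $0$ otherwise.

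More generally, a *scheme* is any symmetric $j_W\ge0$ on $W^2$ that satisfies $\int j_W(s,t)\,\mathrm dt\le1$ and does not depend on the choice of time origin.

For consecutive states $X,X'$ of a stationary reversible chain, define
$$\mathcal E(f)=\tfrac12\mathbb E\big[\{f(X')-f(X)\}^2\big],\qquad \mathsf{Gap}=\inf_f\frac{\mathcal E(f)}{\mathsf{Var}_\pi(f)}.$$
The worst-case effective sample size per iteration is $\mathsf{Gap}/(2-\mathsf{Gap})$. We therefore define the efficiency, $\mathsf{Eff}$, to be $\mathsf{Gap}$ divided by the mean integration time per iteration at stationarity. For AAPS this time is $\mathbb E|W|$.

## 3 Crossing a barrier

### 3.1 Double-well targets

**Assumptions 1.**

(a) $U\in C^3$ has bounded second and third derivatives, and $x\cdot\nabla U(x)\ge c|x|^2$ outside a compact set, for some $c>0$.

(b) All critical points of $U$ are non-degenerate, and exactly two, $m_+$ and $m_-$, are local minima.

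(c) The origin is the only critical point at which $U=0$, and $\nabla^2U(0)=\mathrm{diag}(-a^2,b_2^2,\dots,b_d^2)$ with $a,b_j>0$.

(d) The set $\{U<0\}$ has two components, the *wells* $A_\pm\ni m_\pm$. Near the origin, $A_\pm$ lies in $\{\pm x^{(1)}>0\}$, where $x^{(1)}$ is the first coordinate.

The transition-state rate, summed over the two directions, is
$$k_\beta=\frac1{2\pi\,b_2\cdots b_d}\sum_{\pm}\sqrt{\det\nabla^2U(m_\pm)}\;e^{\beta U(m_\pm)}.$$

Our first result, proved in Appendix A, shows that the algorithm is well defined and that its cost does not grow with $\beta$.

**Proposition 1.** *Under Assumptions 1, almost every trajectory has infinitely many apogees in each time direction, and $D$ has only simple zeros along it. For each $K$, $\sup_{\beta\ge1}\mathbb E|W|<\infty$.*

By the unstable manifold theorem, exactly two non-constant trajectories tend to $z=0$ exponentially fast as $t\to-\infty$. We call them the *branches*. Each describes a particle rolling off the saddle into one of the wells. Parts of our theorem require each branch to have at least $K$ apogees, in the following sense.

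**Assumption 2.** On each branch there are times $t_1<\dots<t_{2K}$ with $D>0$ at the odd-numbered times and $D<0$ at the even-numbered times.

**Remark 1.** Assumption 2 is empty when $K=0$. It can fail only if $U$ is eventually monotone along a branch, as happens when the branch returns exactly to the saddle. For an example in which it holds, take
$$U(x)=\tfrac12x^\top\mathsf Ax-\delta\log\cosh(x^\top\mathsf Am/\delta),\tag{1}$$
with $\mathsf A$ positive definite, so that $e^{-U/\delta}$ is a mixture of two Gaussians. Suppose that $m$ has non-zero components in two eigenspaces of $\mathsf A^{1/2}$ whose eigenvalues have an irrational ratio. Then, for any given $K$ and all sufficiently small $\delta$, both assumptions hold after a rotation (Appendix E).

### 3.2 The spectral gap

Let $E_1,\dots,E_d$ be standard exponential variables and let $\phi_2,\dots,\phi_d$ be uniform on $[0,2\pi]$, all independent. Let $N\ge1$ be the number of local minima of
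$$F(t)=E_1\cosh(2at)+\sum_{j=2}^dE_j\cos(2b_jt+\phi_j),\qquad t\in\mathbb R.\tag{2}$$
We shall see that $N$ is the limiting number of apogees during one passage over the saddle. Define
$$\theta_K=\mathbb E\left[\left(1-\frac N{K+1}\right)_+\right].$$

Theorem 1 is proved in Appendices B–D.

**Theorem 1.** *Let Assumptions 1 hold, fix $K$ and let $\beta\to\infty$.*

*(i) If $K\ge1$ and Assumption 2 holds, then*
$$\mathsf{Gap}=\{1+o(1)\}\,\theta_K\,G_\beta\,k_\beta,\qquad
G_\beta=\begin{cases}\dfrac{\log\beta}{2a}&\text{(uniform)},\\[2mm] \dfrac{2\log\log\beta}{qa}&\text{(power)},\\[2mm] \dfrac{\log\beta}{a}&\text{(opposite half)}.\end{cases}$$

*(ii) Under the same conditions, every scheme has $\mathsf{Gap}\le\{1+o(1)\}\,\theta_Kk_\beta(\log\beta)/a$.*

*(iii) If $K\ge1$ then, without Assumption 2, the uniform and opposite-half schemes have $\mathsf{Gap}\ge\{1-o(1)\}\,\theta_Kk_\beta(\log\beta)/(2a)$.*

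*(iv) If $K=0$ then every scheme has $\mathsf{Gap}=O(k_\beta)$. For some $c>0$, the uniform and opposite-half schemes have $\mathsf{Gap}\ge ck_\beta$, and the power schemes have $\mathsf{Gap}\ge c\beta^{-q}k_\beta$.*

The factors in (i) can be read as follows. A typical crossing has speed of order $\beta^{-1/2}$, so the ascent and the descent each last for about $\lambda=(\log\beta)/(2a)$. The proportion of windows that contain both is $\theta_K$. Within such a window, the uniform scheme changes sides with probability about $1/2$, and the opposite-half scheme does so almost always.

The power schemes behave differently. They propose points near the ends of the window, which is where nearly all of the distance is covered. Those points occupy a time of order only $\log\lambda$, so detailed balance forces most of these proposals to be rejected.

Part (iv) confirms that $K=0$ suffices for crossing a barrier when $d\ge2$, but shows that the extra factor is then lost.

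**Corollary 1.** *Let Assumptions 1 hold and let $K\ge1$. Let $\mathsf{Eff}^*_{\rm HMC}$ be the supremum of the efficiency of exact HMC over all distributions for an integration time drawn independently of the position and momentum. Then $\mathsf{Eff}^*_{\rm HMC}\le\{1+o(1)\}k_\beta$. For the uniform and opposite-half schemes there is a $c>0$ such that, for large $\beta$,*
$$\mathsf{Eff}_{\rm AAPS}\ge c\,(\log\beta)\,\mathsf{Eff}^*_{\rm HMC}.$$
*Under Assumption 2, the same holds for the power schemes with $\log\log\beta$ in place of $\log\beta$.*

The supremum is taken separately for each $\beta$. It covers optimally tuned standard HMC, as well as HMC with blurred or exponentially distributed integration times.

### 3.3 Choice of $K$

The tuning parameter enters Theorem 1(i) only through $\theta_K$, which depends on the target only through the ratios $b_j/a$.

**Proposition 2.** *Let $b=\max(a,b_2,\dots,b_d)$. Then*
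$$\theta_K\ge\frac K{K+1}\prod_{j=2}^d\frac{a^2}{a^2+b_j^2}\qquad\text{and}\qquad\theta_K\ge1-\frac{7(b/a)\log(8db/a)}{K+1}.$$

*Proof.* If $a^2E_1>\sum b_j^2E_j$ then $F$ is strictly convex and $N=1$. The probability of this event is the product displayed, which gives the first bound.

For the second, let $B=\sum b_jE_j$ and define $\tau$ by $\sinh(2a\tau)=1+2B/(aE_1)$. All real zeros of $F'$ lie in $(-\tau,\tau)$, and $F'(\tau)\ge2(aE_1+B)$. On the complex circle $|t-\tau|=2e\tau$ we have $|F'|\le2(aE_1+B)e^{13b\tau}$. Jensen's formula therefore gives $N\le13b\tau$. Since $-\mathbb E\log E_1<\log2$,
$$2a\,\mathbb E\tau\le\mathbb E\log(3E_1+4B/a)-\mathbb E\log E_1\le\log(8db/a).$$
Finally, $\theta_K\ge1-\mathbb EN/(K+1)$. ∎

Thus $\theta_K>0$ for all $K\ge1$, and a value of $K$ that grows only logarithmically with the dimension ensures $\theta_K\ge1/2$.

## 4 Discussion

Cutting the path at apogees leaves the exponential cost of crossing a barrier unchanged, and improves the prefactor by a factor that diverges. The choice of weights, which changed the efficiency by about a factor of two in the unimodal experiments of Sherlock et al. (2023), here changes its order. The distinction is asymptotic, however, and $\log\beta$ and $\log\log\beta$ separate slowly.

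Our results concern exact dynamics, as do the Gaussian process limit of Sherlock et al. (2023) and the bounds of Mangoubi et al. (2018). They compare integration times, and we make no claim about the number of leapfrog steps at a given step size. We also keep $U$ fixed as $\beta$ grows. Moving two Gaussian components apart is a different limit, in which the barrier becomes a cusp.

If a branch returns exactly to the saddle, as it does for product targets, a long window can pass the saddle several times. When this violates Assumption 2 we prove only the lower bound in Theorem 1(iii). The constant in that case, and the constant for $K=0$, remain open.

## A Proof of Proposition 1

Throughout the appendices, $c$ and $C$ are positive constants that depend neither on $\beta$ nor on the test function $f\in L^2(\pi)$. Expectations are over the stationary trajectory, and we write $f_t=f(x_t)$.

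Put $\xi=\sqrt\beta\,p$, $\gamma=\sqrt\beta\,\nabla U(x)$ and $\rho=|(\xi,\gamma)|$. Then $\xi\sim\mathsf N(0,I_d)$ independently of $x$. Also $\dot\xi=-\gamma$ and $\dot\gamma=\nabla^2U\,\xi$, so
$$\beta D=\xi\cdot\gamma=-\tfrac12\tfrac{\mathrm d}{\mathrm dt}|\xi|^2,\qquad\beta\dot D=\xi^\top\nabla^2U\xi-|\gamma|^2,\qquad|\beta\ddot D|\le C(1+\rho)^3.\tag{3}$$
As the Hessian is bounded, there is a $t_0>0$ such that
$$|(\xi_t,\gamma_t)-(\xi_0,\gamma_0)|\le\rho_0/8\qquad\text{for }|t|\le t_0.\tag{4}$$
The set $\mathcal C$ of critical points is finite, and Assumptions 1 give
$$|\nabla U(x)|\ge c\,\mathrm{dist}(x,\mathcal C).\tag{5}$$

*A small-ball estimate.* We claim that, for all $\delta,\eta>0$,
$$\mathbb P(|\beta D|\le\delta,\ |\beta\dot D|\le\eta)\le C\delta^{7/8}\eta^{1/2}.\tag{6}$$
Condition on $x$ and write $\xi=s\omega$ with $|\omega|=1$. Bound the indicator of the first event by $\{\delta/(s|\omega\cdot\gamma|)\}^{7/8}$. The average of $|\omega\cdot\gamma|^{-7/8}$ over the sphere is $C|\gamma|^{-7/8}$.

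If $\eta\le|\gamma|^2/2$ then, given $\omega$, the second event confines $\log s$ to an interval of length at most $C\eta/|\gamma|^2$. The function $s^{d-7/8}e^{-s^2/2}$ is bounded, and is integrable with respect to $\mathrm d\log s$. Hence, for every $\eta$, the conditional probability is at most
$$C(\delta/|\gamma|)^{7/8}\min(1,\eta/|\gamma|^2)\le C\delta^{7/8}\eta^{1/2}|\gamma|^{-15/8}.$$
Since $\pi\le C\beta^{d/2}$, (5) gives $\mathbb P(|\gamma|\le s)\le Cs^d$. As $d\ge2$, it follows that $\mathbb E|\gamma|^{-15/8}\le C$, which proves (6).

*Simple zeros.* We follow the argument of Bulinskaya (1961). Suppose that $\rho\le M$ on $[0,2]$ and that $D$ has a multiple zero in $[0,1]$. Then, for each $s<1$, $|\beta D|\le C_Ms^2$ and $|\beta\dot D|\le C_Ms$ on a subinterval of length $s$. By stationarity, Markov's inequality and (6), this has probability $O(s^{5/4})$. Let $s\downarrow0$ and then $M\uparrow\infty$.

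*Length of a window.* Integration by parts gives
$$\mathbb E|\gamma|^{k+2}=\mathbb E\,\mathrm{div}(|\gamma|^k\nabla U)\le C(d+k)\,\mathbb E|\gamma|^k,$$
so every moment of $\rho$ is bounded uniformly in $\beta$. For large $T$ put $M=T^{0.01}$. By (4) and a union bound, $\mathbb P(\sup_{[0,T]}\rho>M)\le CT^{-2}$.

Suppose that $\sup_{[0,T]}\rho\le M$ and that $(0,T)$ contains at most $K$ apogees. Then $|\xi|^2$ has at most $2K+2$ monotone pieces, so $\int_0^T|\beta D_t|\,\mathrm dt\le(K+1)M^2$. Let $s=T^{-1/2}$ and $\delta=CM^2/T$. For a set of times $t\in[0,T-s]$ of measure at least $T/2$, both $|\beta D_t|$ and $|\beta D_{t+s}|$ are at most $\delta$. At these times Taylor's theorem and (3) give
$$|\beta\dot D_t|\le2\delta/s+CM^3s\le CM^3T^{-1/2}=:\eta.$$
By Markov's inequality and (6), this event has probability at most $C\delta^{7/8}\eta^{1/2}\le CT^{-1.09}$.

The time to the $(K+1)$th apogee therefore has a uniformly bounded mean. The same is true backwards in time, and $|W|$ is at most the sum of the two times. ∎

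## B Mixing within a well

From now on $\beta$ is large. Let $j=(K+1)^{-1}\sum_Wj_W$, where the sum is over all windows of the trajectory. Then $j$ is symmetric and $\int j(s,t)\,\mathrm dt\le1$.

If $\psi(s,t)\ge0$ is defined from the trajectory without reference to the time origin, stationarity gives
$$\mathbb E\int\psi(0,t)\,\mathrm dt=\mathbb E\int\psi(s,0)\,\mathrm ds.\tag{7}$$
In particular, a quantity evaluated at time $0\in W$ may be replaced by its average over $W$ inside $\mathbb E\sum_{W\ni0}$. Writing $Q_W(f)=\frac12\iint j_W(s,t)(f_t-f_s)^2\,\mathrm ds\,\mathrm dt$, we obtain
$$\mathcal E(f)=\mathbb E\int_0^\infty j(0,t)(f_t-f_0)^2\,\mathrm dt=\frac1{K+1}\,\mathbb E\sum_{W\ni0}\frac{Q_W(f)}{|W|}.\tag{8}$$

We also use an elementary fact. Let $\nu$ be a probability measure, and let $\mathcal R$ be a set of pairs with $\nu\{y:(x,y)\in\mathcal R\}\ge3/4$ for every $x$. Any two points then share a set of partners of measure at least $1/2$, and the triangle inequality gives
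$$\mathsf{Var}_\nu(f)\le4\iint_{\mathcal R}\{f(x)-f(y)\}^2\,\nu(\mathrm dx)\nu(\mathrm dy).\tag{9}$$

In the rest of this appendix the scheme is one of the three types in Section 2.2, and we set $q=0$ for the uniform and opposite-half schemes. Call the energy *regular* if $H$ is at distance at least $\beta^{-2}$ from $U(\mathcal C)$. Because $|\xi|^2$ has a bounded density, this fails with probability $O(1/\beta)$ given $x$, uniformly in $x$. Let $\mathcal G_t$ be the event that the energy is regular and $(0,t)$ contains no apogee.

**Lemma 1.** *For each fixed $t>0$, $\mathbb E[(f_t-f_0)^2;\mathcal G_t]\le C\beta^q\mathcal E(f)$.*

*Proof.* Let $\bar f_W$ be the time average of $f$ over $W$. We first show that, if the energy is regular and $|W|\ge t$, then
$$\int_W(f_s-\bar f_W)^2\,\mathrm ds\le C\beta^qQ_W(f).\tag{10}$$
For the uniform scheme the left side equals $Q_W$. For the opposite-half scheme, let $V_1,V_2$ be the variances of $f$ over the two halves and let $\Delta$ be the difference of its two means. The left side is $|W|(2V_1+2V_2+\Delta^2)/4$, which is at most $Q_W=|W|(V_1+V_2+\Delta^2)/2$.

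For a power scheme put $R=(1+|H|)^{1/2}$. Along the trajectory $|x|\le CR$. If $x^*$ is the critical point nearest to $x$, then (5) and regularity give
$$|(p,\nabla U)|^2\ge c|H-U(x^*)|\ge cR^2\beta^{-2}.$$
By (4), on any time interval of length at most $t_0$, some linear coordinate of $x$ has either its first or its second derivative at least $cR/\beta$ throughout. During such an interval, the time spent in any ball of radius $\delta R/\beta$ is at most $C(\delta+\sqrt\delta)$.

Split $W$ into intervals with lengths between $(t\wedge t_0)/2$ and $t\wedge t_0$. For a small constant $\delta$, at most a quarter of $W$ is then spent in any such ball. If $|x_s-x_{s'}|>\delta R/\beta$ then $j_W(s,s')\ge c\beta^{-q}/|W|$. So (10) follows from (9).

Finally,
$$\int 1(s,s+t\in W)(f_{s+t}-f_s)^2\,\mathrm ds\le4\int_W(f_s-\bar f_W)^2\,\mathrm ds.$$
On $\mathcal G_t$, all $K+1$ windows that contain $0$ also contain $t$. The result follows from (7), (8) and (10). ∎

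Suppose that $\mathcal G\subset\mathcal G_t$ satisfies $\mathbb P(\mathcal G\mid x_0=x)\ge c_0$ for all $x$ in a set $O$. Lemma 1 then gives
$$c_0\int_Of^2\,\mathrm d\pi\le C\beta^q\mathcal E(f)+2\,\mathbb E[f_t^2;\ \mathcal G,\ x_0\in O].\tag{11}$$

**Lemma 2.** *For each $\eta>0$ there are $R$ and $C$ with the following property. Let $O_\pm$ be the ball of radius $R/\sqrt\beta$ about $m_\pm$, and let $A$ be any of $A_+$, $A_-$ and $\mathbb R^d$. Then*
$$\int_{A\setminus(O_+\cup O_-)}f^2\,\mathrm d\pi\le C\beta^q\mathcal E(f)+\eta\int_Af^2\,\mathrm d\pi.$$

*Proof.* Let $\mathcal G$ be the event that the energy is regular, $D<0$ on $(0,t]$ and $|\xi_t|\ge M$. A downhill path that starts in $A$ remains in $A$. Since $\xi_t$ is independent of $x_t$, for $O\subset A$ the last term of (11) is at most $2\,\mathbb P(|\xi|\ge M)\int_Af^2\,\mathrm d\pi$. It therefore suffices to cover the complement of $O_+\cup O_-$ by finitely many regions, in each of which $M$ can be made arbitrarily large without decreasing $c_0$.

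The first region is $\{|\gamma|\ge R_1\}$, where $R_1\ge1$. Take momenta with $|\xi_0|\le1$ and $\xi_0\cdot\gamma_0\le-|\xi_0||\gamma_0|/2$. Their probability depends only on $d$. By (4), $|\gamma_s-\gamma_0|\le|\gamma_0|/4$ on $[0,t_0]$. Hence
$$\beta D_s=\xi_0\cdot\gamma_s-\int_0^s\gamma_{s'}\cdot\gamma_s\,\mathrm ds'<0\quad(0<s\le t_0),\qquad|\xi_{t_0}|\ge\tfrac34R_1t_0.$$
Fix $R_1$ large enough for the given $\eta$. By (5), what remains lies in balls of some radius $R/\sqrt\beta$ about the critical points.

Consider such a ball about a critical point $x^*$ that is not a minimum. Put $y=\sqrt\beta(x-x^*)$ and $\mathsf A=\nabla^2U(x^*)$. Uniformly over bounded times and bounded initial values, $(y,\xi)$ converges to the linear flow $\ddot y=-\mathsf Ay$. For that flow,
$$\beta\dot D=\xi^\top\mathsf A\xi-|\mathsf Ay|^2\le\xi^\top\mathsf A\xi+|\mathsf Ay|^2,\tag{12}$$
and the right side is conserved.

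Let $e$ be a unit eigenvector of $\mathsf A$ with a negative eigenvalue. Choose $R'$ so that the right side of (12) is at most $-1$ whenever $|y_0|\le R$ and $\xi_0$ is within distance $1$ of $\pm R'e$. By symmetry, at least half of these momenta have $D_0\le0$, and this fixes $c_0$. For any fixed $t$ and large $\beta$, they give $\beta\dot D\le-1/2$ on $[0,t]$. Thus $D<0$ on $(0,t]$ and $|\xi_t|^2\ge t^2/2$. Now take $t$ large. ∎

**Lemma 3.** *Let $\pi_\pm=\pi(A_\pm)$, and let $\bar f_\pm$ be the $\pi$-average of $f$ over $A_\pm$. Then*
$$\int_{A_\pm}(f-\bar f_\pm)^2\,\mathrm d\pi\le C\beta^q\mathcal E(f),\tag{13}$$
*and, for each $\eta>0$,*
$$(1-\eta)\mathsf{Var}_\pi(f)\le\frac{\pi_+\pi_-}{\pi_++\pi_-}(\bar f_+-\bar f_-)^2+C_\eta\beta^q\mathcal E(f).\tag{14}$$

*Proof.* Take $R$ from Lemma 2 with $\eta=1/2$, and put $y=\sqrt\beta(x-m_+)$. For a small fixed $t$, the bound on the Hessian shows that the derivative of $\xi_0\mapsto y_t$ is within $t/2$ of $tI_d$. This map is therefore a diffeomorphism of $\mathbb R^d$.

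Let $|y|,|y'|\le R$ with $|y-y'|\ge R/2$. Since $|\ddot y_s|\le C|y_s|$, the trajectory joining these points in time $t$ satisfies $|y_s|\le2R$ and $|\xi_s-(y'-y)/t|\le CRt$. For small $t$, (3) gives $\beta\dot D\ge cR^2/t^2-CR^2>0$, so the trajectory has no apogee. Its energy is regular, because $H-U(m_+)\asymp1/\beta$.

At such pairs the joint density of $(y_0,y_t)$ is at least $c\,\pi(O_+)$. For a given $y$, the excluded points $y'$ make up at most a fraction $2^{-d}\le1/4$ of the ball. Also, $\pi$ varies by a bounded factor over $O_+$. By (9) for the uniform measure and Lemma 1, there is a constant $\alpha$ with
$$\int_{O_+}(f-\alpha)^2\,\mathrm d\pi\le C\beta^q\mathcal E(f).$$
Applying Lemma 2 to $f-\alpha$ with $A=A_+$ gives (13) for $A_+$. The argument for $A_-$ is the same.

For (14), subtract a constant from $f$ so that $\pi_+\bar f_++\pi_-\bar f_-=0$. Bound $\int_{A_+\cup A_-}f^2\,\mathrm d\pi$ using (13), and the rest of $\int f^2\,\mathrm d\pi$ using Lemma 2 with $A=\mathbb R^d$. ∎

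## C Passing the saddle

Define
$$h=\frac{(\log\beta)^2}\beta,\qquad\kappa=\beta^{-3/4},\qquad\Phi=\frac{(2\pi/\beta)^{d-1}}{\beta\,\mathcal Z\,b_2\cdots b_d}.$$
Laplace's method and the bound $\tilde\pi(H>h)\le Ce^{-(\beta-1)h}/\mathcal Z$ give
$$\pi_++\pi_-\to1,\qquad\Phi/(\pi_+\pi_-)\sim k_\beta,\qquad\tilde\pi(H>h)=o(\Phi).\tag{15}$$

### C.1 Trajectories near the saddle

We use the classical unstable and stable coordinates near a saddle (see, for example, Conley, 1968). Put
$$u=p^{(1)}+ax^{(1)},\qquad v=p^{(1)}-ax^{(1)},\qquad n=|u|\vee|v|.$$
Let $H_\perp=\frac12\sum_{j\ge2}\{(p^{(j)})^2+b_j^2(x^{(j)})^2\}$. For $|z|\le r_0$, where $r_0$ is small and fixed,
$$H=\tfrac12uv+H_\perp+O(|z|^3),\qquad D=-\tfrac a4(u^2-v^2)+O(H_\perp+|z|^3).\tag{16}$$
If also $0\le H\le h$, then $|z|^2\le C(H+n^2)$, and so
$$\dot u=au+O(h+n^2),\qquad\dot v=-av+O(h+n^2).\tag{17}$$
Fix $r>0$ much smaller than $r_0$. A trajectory with such an energy cannot leave $\{|z|\le r_0\}$ while $n\le r$. When $\kappa\le n\le r$, both error terms in (17) are at most $an/2$.

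**Lemma 4.** *Suppose that $|z_0|\le r_0$, $0\le H\le h$, $|v_0|\le|u_0|$ and $\kappa\le|u_0|\le\sqrt{2h}$. Let $\ell$ be the first time at which $|u|=r$.*

*(a) For $0<t\le\ell$, $|v_t|<|u_t|\asymp|u_0|e^{at}$. In particular, $x^{(1)}_t$ has the sign of $u_0$, and $\ell=a^{-1}\log(1/|u_0|)+O(1)$.*

*(b) If $0<t\le\ell$ and $|u_t|\ge C(\sqrt H+|u_0|)$, then $D_t<0$ and $|v_t|\le|u_t|/2$.*

*(c) Under Assumption 2, there is a constant $T_0$ such that $(\ell,\ell+T_0)$ contains at least $K$ apogees.*

*Proof.* (a) When $|u|=|v|$, (17) makes $|u|$ increase and $|v|$ decrease. So $|v|<|u|$ for $t>0$, and $|u|$ grows at an exponential rate of at least $a/2$. More precisely,
$$\tfrac{\mathrm d}{\mathrm dt}\log|u|=a+O(h/|u|+|u|),$$
and the integral of the error term is $O(h/\kappa+r)$.

(b) Integrating the equation for $v$ gives $|v_t|\le C(|u_0|+u_t^2)$. With $s_0=\sqrt H+|u_0|$, (16) then gives
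$$D=-\tfrac a4u^2+O(s_0^2+s_0|u|+|u|^3).$$
The constants here do not depend on $r$. Both claims follow when $r$ is small.

(c) By (a), $|z_{\ell-t}|\le C(\sqrt h+e^{-at})$ for $0\le t\le\ell$, and $\ell\to\infty$. Any limit point of $z_\ell$ as $\beta\to\infty$ therefore lies on a branch. By (b), $D\le0$ throughout its past, so the times in Assumption 2 lie in its future. The strict inequalities at those times persist on nearby trajectories, and compactness gives a uniform $T_0$. ∎

Changing $p$ to $-p$ gives the same statements backwards in time, with $(u,v)$ replaced by $(-v,-u)$ and the sign of $D$ reversed.

The next lemma disposes of trajectories that come too close to the saddle for Lemma 4 to apply. Let
$$\mathcal N_\kappa=\{z:|z|\le r_0,\ 0\le H\le h,\ n\le\kappa\}.$$

**Lemma 5.** *Under Assumption 2,*
$$\mathbb E\int_0^\infty j(0,t)\,1(z_s\in\mathcal N_\kappa\text{ for some }s\in[0,t])\,\mathrm dt=o(\Phi).$$

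*Proof.* Let $L=C\log\beta$ exceed every value of $\ell+T_0$ in Lemma 4. Let $\mathcal N^*$ be the set of points whose trajectory meets $\mathcal N_\kappa$ during $[-L,L]$. We claim that the integrand vanishes unless $z_0$ or $z_t$ lies in $\mathcal N^*$.

Suppose that neither does, and that the trajectory visits $\mathcal N_\kappa$ during $[0,t]$. At the last visit we have $n=\kappa$. We also have $|u|\ge|v|$, since otherwise $n$ would be decreasing. By Lemma 4, this visit is followed, before time $t$, by a time with $D<0$ and then by $K$ apogees. Similarly, the first visit is preceded, after time $0$, by $K$ apogees and then by a time with $D>0$. Hence $(0,t)$ contains at least $2K+1$ apogees, and $j(0,t)=0$.

By (7), the expectation is at most $2\tilde\pi(\mathcal N^*)$. By (17), a trajectory that meets $\mathcal N_\kappa$ remains in $\mathcal N_{2\kappa}$ for a time of at least $c$. Stationarity then gives
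$$\tilde\pi(\mathcal N^*)\le CL\,\tilde\pi(\mathcal N_{2\kappa})\le CL\kappa^2h^{d-1}/\mathcal Z\le C\Phi\,\beta^{-1/2}(\log\beta)^{2d-1}.\qquad∎$$

### C.2 Crossings

Let $\Gamma=\{x:x^{(1)}=0,\ |x|\le r_0\}$, and define the set of *crossings*
$$\Sigma=\{z:x\in\Gamma,\ H\le h,\ |p^{(1)}|>\kappa\}.$$
Give it the flux measure $\mathrm d\sigma=\tilde\pi(z)|p^{(1)}|\,\mathrm dx^{(2)}\cdots\mathrm dx^{(d)}\,\mathrm dp$. Let $\#(0,t)$ be the number of visits to $\Sigma$ during $(0,t)$. For $\psi$ as in (7), Liouville's theorem gives the usual flux formula
$$\mathbb E\int_0^\infty\psi(0,t)\,\#(0,t)\,\mathrm dt=\int_\Sigma\iint_{s<0<t}\psi(s,t)\,\mathrm ds\,\mathrm dt\,\mathrm d\sigma.\tag{18}$$

If $z_0\in\Sigma$ then $u_0=v_0=p^{(1)}_0$, so Lemma 4 applies in both time directions. Call the resulting interval $[-\ell_-,\ell_+]$ the *passage*. It is a maximal interval on which $|z|\le r_0$ and $n\le r$, and it contains just one crossing. Distinct crossings therefore have disjoint passages. Moreover,
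$$\ell_\pm=\lambda+O(1),\qquad\text{where }\lambda:=a^{-1}\log(1/|p_0^{(1)}|)\asymp\log\beta.$$

Let $N_\beta$ be the number of apogees in the passage. By Lemma 4(b), $N_\beta\ge1$, and all of these apogees lie in $[-t_*,t_*]$, where
$$t_*=C+\frac1{2a}\log\frac{2H}{(p^{(1)}_0)^2}.$$
Call a window *long* if it contains the passage. There are $(K+1-N_\beta)_+$ long windows, and every other window containing $0$ has an endpoint in $[-t_*,t_*]$. Under Assumption 2, a long window lies within $[-\ell_--T_0,\ell_++T_0]$, since otherwise it would have more than $K$ interior apogees. Its endpoints are then $\pm\lambda+O(1)$.

Parametrise $\Sigma$ by $\zeta=(y,\xi)=\sqrt\beta\,z_0$. The density of $\sigma/(2\Phi)$ is at most $C|\xi^{(1)}|e^{-c|\zeta|^2}$. It converges pointwise to the probability density proportional to
$$|\xi^{(1)}|\exp\Big\{-\tfrac12|\xi|^2-\tfrac12\sum_{j\ge2}b_j^2(y^{(j)})^2\Big\}.$$
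Under this law the $d$ modes of the linearised flow have independent standard exponential energies, and the stable modes have independent uniform phases. Along that flow, $|\xi_t|^2$ is therefore the function $F$ of (2), plus a constant.

Almost surely $F'$ has only simple zeros. Indeed $F'(0)\ne0$, and a multiple zero elsewhere would make $E_1$ a critical value of $\sum b_jE_j\sin(2b_jt+\phi_j)/\{a\sinh(2at)\}$. By Sard's theorem this has probability zero.

For fixed $\zeta$, the time $t_*$ is bounded and $\beta D\to-F'/2$ in $C^1$ on compact intervals. Together with the bound on the density, this gives
$$N_\beta\to N\ \text{ and }\ \lambda\sim\frac{\log\beta}{2a}\quad\text{for almost every }\zeta,\qquad\int_\Sigma t_*\,\mathrm d\sigma\le C\Phi.\tag{19}$$

### C.3 Transport across a long window

For $z_0\in\Sigma$ and $W\ni0$, let
$$J_W=\iint_{s<0<t}j_W(s,t)\,\mathrm ds\,\mathrm dt.$$
Let $J_W'$ be the same integral restricted to $s\in[-\ell_-,-\sqrt\lambda]$ and $t\in[\sqrt\lambda,\ell_+]$. For every scheme,
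$$J_W\le\min\{|W\cap(-\infty,0)|,\ |W\cap(0,\infty)|\}.\tag{20}$$

**Lemma 6.** *Under Assumption 2, uniformly over crossings and long windows, $J_W$ and $J'_W$ are both asymptotic to $\lambda/2$ for the uniform scheme, to $\lambda$ for the opposite-half scheme, and to $\Lambda:=(\log\lambda)/(qa)$ for a power scheme.*

*Proof.* The first two cases are immediate, since the endpoints of $W$ are $\pm\lambda+O(1)$.

For a power scheme, define the *depth* of $t\in W$ to be $\delta(t)=\lambda-|t|$. Call $t$ *inner* if $\delta(t)\ge\sqrt\lambda$, and *outer* otherwise. We have $\sqrt h\le e^{-c\lambda}$ and $\lambda-t_*\ge c\lambda$. Lemma 4 therefore gives:

* $|x_t|\le Ce^{-a\sqrt\lambda}$ at inner times;
* $|x_t|\asymp|x_t^{(1)}|\asymp e^{-a\delta(t)}$ at outer times in the passage;
* $|x_t|\le C$ at the remaining times, which have depth $O(1)$.

The first and last units of time in the passage are spent a distance of at least $c$ apart, so $S(t)\ge c$ for all $t\in W$. Integrating over the inner times improves this to $S(t)\ge c(1+\lambda|x_t|^q)$. Hence
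$$j_W(s,t)\le C\min\{\lambda^{-1},\ (|x_s|\vee|x_t|)^q\}.$$
By this bound, pairs of inner times contribute $o(1)$ to $J_W$, and pairs of outer times contribute $O(1)$. Pairs consisting of an inner time and an outer time of depth outside $[\sqrt\Lambda,\Lambda-\sqrt\Lambda]$ contribute at most
$$C\sqrt\Lambda+C\int_{\Lambda-\sqrt\Lambda}^\infty\min(1,\lambda e^{-qa\delta})\,\mathrm d\delta=O(\sqrt\Lambda).$$

It remains to consider an inner time $s$ and a time $t$ with $\delta(t)\in[\sqrt\Lambda,\Lambda-\sqrt\Lambda]$. Uniformly over such pairs, $\lambda|x_t|^q\to\infty$ and $|x_s|=o(|x_t|)$. Splitting the integral for $S(t)$ into inner and outer times gives
$$S(t)=\{2+o(1)\}\lambda|x_t|^q+O(\sqrt\lambda\,|x_t|^q+1)\sim2\lambda|x_t|^q,$$
whereas $S(s)=O(1)$. Thus $j_W(s,t)\sim1/(2\lambda)$.

The outer time can lie at either end of the window, so these pairs have total area asymptotic to $2\lambda\Lambda$. This holds for the domains of both $J_W$ and $J_W'$. ∎

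## D Proofs of Theorem 1 and Corollary 1

### D.1 Upper bounds

For a small fixed $h_0>0$, Assumptions 1(c) and (d) imply that $\Gamma$ divides $\{U<h_0\}$ into two parts $B_\pm\supset A_\pm$. Take $f=1_{B_+}$, so that $\mathsf{Var}_\pi(f)\sim\pi_+\pi_-$.

If $H\le h$ and $f_t\ne f_0$, then the trajectory visits $\mathcal N_\kappa$ or $\Sigma$ between times $0$ and $t$. By (8), (15), Lemma 5 and (18),
$$\mathcal E(f)\le o(\Phi)+\frac1{K+1}\int_\Sigma\sum_{W\ni0}J_W\,\mathrm d\sigma.$$
A window that is not long has $J_W\le t_*$ by (20). By (19), such windows contribute $O(\Phi)$ in total. If $K=0$ there are no long windows, and Assumption 2 is empty. This proves the upper bound in (iv).

If $K\ge1$, then Lemma 6, (19) and dominated convergence show that the long windows contribute
$$\{1+o(1)\}\;2\Phi\;\theta_K\;G_\beta/2.$$
Dividing by $\pi_+\pi_-$ gives the upper bound in (i). For an arbitrary scheme, (20) gives $J_W\le\lambda+O(1)$, and the same argument proves (ii).

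### D.2 Lower bounds when $K\ge1$

Put $\psi(s,t)=j(s,t)$ if $s<t$ lie in one passage, on opposite sides of its crossing, and the kinetic energy exceeds $h$ at both times. Otherwise put $\psi(s,t)=0$. Where $\psi>0$ we have $U<0$ at both times, so by Lemma 4(a) the points $x_s$ and $x_t$ lie in different wells.

Fix $\zeta$. At all times in the passage with $|t|\ge\sqrt\lambda$, Lemma 4 gives $|p_t|\ge c_\zeta\beta^{-1/2}e^{a\sqrt\lambda}$, which exceeds $\sqrt{2h}$ for large $\beta$. So $\psi=j$ on the domain of $J_W'$. By (18), Lemma 6, (19) and Fatou's lemma,
$$\mu:=\mathbb E\int_0^\infty\psi(0,t)\,\mathrm dt\ge\{1-o(1)\}\,\theta_KG_\beta\Phi.\tag{21}$$

For any $f$, let $g=(f-\bar f_+)1_{A_+}+(f-\bar f_-)1_{A_-}$. Where $\psi(0,t)>0$,
$$|\bar f_+-\bar f_-|\le|f_t-f_0|+|g_0|+|g_t|.$$
By (7), the independence of position and momentum, and (13),
$$\mathbb E\int_0^\infty\psi(0,t)(g_0^2+g_t^2)\,\mathrm dt\le2\,\mathbb P\{|\xi|^2>2(\log\beta)^2\}\int g^2\,\mathrm d\pi=o(1)\,\mathcal E(f),$$
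because the probability decays faster than any power of $\beta$. Minkowski's inequality and (8) now give, uniformly in $f$,
$$\mu\,(\bar f_+-\bar f_-)^2\le\{1+o(1)\}\,\mathcal E(f).$$
Substituting into (14) and using (15) and (21),
$$(1-\eta)\mathsf{Var}_\pi(f)\le\left\{\frac{1+o(1)}{\theta_KG_\beta k_\beta}+C_\eta\beta^q\right\}\mathcal E(f).$$
Since $k_\beta$ is exponentially small and $\eta$ is arbitrary, this completes the proof of (i).

For (iii), define $\psi$ using $\hat j_W=\sum_I1_{I\times I}/|I|$ in place of $j_W$, where the sum is over the passages $I$ contained in $W$. Passages are disjoint, so $\int\hat j_W(s,t)\,\mathrm dt\le1$. For the uniform and opposite-half schemes, the corresponding quadratic form satisfies
$$\hat Q_W(f)=\sum_I\int_I(f_s-\bar f_I)^2\,\mathrm ds\le\int_W(f_s-\bar f_W)^2\,\mathrm ds\le Q_W(f).$$
With $\hat j_W$, every long window has $J_W'\sim\lambda/2$, whatever its length. The preceding argument therefore applies with $G_\beta=(\log\beta)/(2a)$, and does not need Assumption 2.

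### D.3 Lower bounds when $K=0$

No segment joins the two wells, so we link both of them to a set near the top of the barrier. Put $y=\sqrt\beta\,x$, and start the linearised flow from
$$y_0=(0,1,0,\dots,0),\qquad\xi_0=(\pm R',-1,0,\dots,0).$$
Then $D_0<0$. For large $R'$, (12) gives $\beta\dot D\le-1$ at all times. At some fixed time $t$ we therefore have $U<0$ and $\pm y_t^{(1)}>0$.

These strict inequalities persist for the true flow, for large $\beta$ and nearby initial values. So there is a ball $O$ of radius $c/\sqrt\beta$ about $y_0/\sqrt\beta$ from each point of which both events $\mathcal G_t\cap\{x_t\in A_\pm\}$ have probability at least $c$. Applying (11) to $f-\bar f_\pm$, followed by (13), gives
$$\int_O(f-\bar f_\pm)^2\,\mathrm d\pi\le C\beta^q\mathcal E(f).$$
As $\pi(O)\asymp\Phi$, we obtain $\Phi(\bar f_+-\bar f_-)^2\le C\beta^q\mathcal E(f)$. By (14), $\mathsf{Gap}\ge c\beta^{-q}k_\beta$, where $q=0$ for the uniform and opposite-half schemes. This completes the proof of Theorem 1. ∎

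### D.4 Proof of Corollary 1

The bound for HMC is the flux argument of Mangoubi et al. (2018). If the integration time $T$ is independent of $z_0$, then
$$\mathcal E(1_{B_+})=\mathbb P(x_0\in B_+,\ x_T\notin B_+),$$
which is at most $\mathbb ET$ times the stationary rate of exits from $B_+$. The rate of exits through $\Gamma$ is $\{1+o(1)\}\Phi$, and the rate through $\{U=h_0\}$ is $o(\Phi)$. Hence $\mathsf{Gap}\le\{1+o(1)\}k_\beta\,\mathbb ET$, uniformly in the distribution of $T$. The remaining statements follow from Theorem 1(i) and (iii) and Propositions 1 and 2. ∎

## E The example in Remark 1

The critical points of (1) solve $x=m\tanh(s/\delta)$, where $s=x^\top\mathsf Am$. For $\delta<m^\top\mathsf Am$ they are two non-degenerate minima and a non-degenerate saddle at the origin. Since $U\ge0$ on $\{s=0\}$, Assumptions 1 hold after a rotation.

By symmetry it suffices to consider the branch with $s>0$. On it $H=0$, so $|z|^2\le C\min(s,s^2/\delta)$. Consequently, for small $\delta$,
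$$\ddot s=|\mathsf Am|^2\tanh(s/\delta)-x^\top\mathsf A^2m$$
is positive while $0<s\le s_1$, where $s_1>0$ does not depend on $\delta$. Thus $s$ increases to $s_1$, and $|z|\le C\sqrt\eta$ when $s$ first equals $\eta<s_1$.

On $\{s\ge\eta\}$, the force and its derivative converge uniformly, as $\delta\downarrow0$, to those of the harmonic system $\ddot x=-\mathsf A(x-m)$. The harmonic trajectory released from rest at the origin is $m-\cos(\mathsf A^{1/2}t)m$. By the irrationality condition, it has $s>0$ for all $t>0$. Its kinetic energy is almost periodic and not constant, so it has infinitely many apogees.

Choosing first $\eta$ and then $\delta$ small makes the branch follow this trajectory arbitrarily closely over any given time interval. Assumption 2 follows. ∎
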